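# Efficient semiparametric inference for the recurrent event process without a model for its dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression for the cumulative mean function of a recurrent event process that is stopped by a terminal event and independently right-censored. For the single-index model and the proportional means model, we determine the information bound and construct an estimator that attains it. The dependence among recurrences and death is left unspecified, apart from moment and non-degeneracy conditions. The link is only Lipschitz. No smoothness is required of the covariate density or of any other nuisance function, and there is no condition on the tail of the censoring distribution. The associated confidence regions are uniformly valid. We also show that no weighting measure makes inverse-weighted least squares efficient when censoring is spread over the follow-up, and that the loss can be arbitrarily large.

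## 1. Introduction

Patients are readmitted to hospital until they die, and insured goods generate claims until they are discarded. The quantity of interest is usually the expected number of events. The way in which one event affects the next, or announces the terminal one, is rarely understood. This explains the success of models that constrain only the mean, and raises the question of how much precision they allow.

Let $N^*(t)$ count the events up to time $t$ and up to death, and let $\mu(t|z)=E[N^*(t)|Z=z]$. The proportional means model of Lin et al. (2000) and Ghosh and Lin (2002) is
$$\mu(t|z)=\exp(\theta_0'z)\,\mu_0(t).\tag{1.1}$$
Bouaziz, Geffray and Lopez (2015), hereafter BGL, ask only that $\mu(t|z)$ depend on $z$ through one linear combination. They fit this single-index model by least squares, after rescaling the observed process by a Kaplan–Meier estimator. Their criterion is integrated against a measure $w$ on the time axis. They choose $w$ from the data so as to minimize the variance and to control the tail, where censoring is heavy. Their analysis leaves open what the smallest achievable variance is, and whether a choice of $w$ can reach it.

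Efficiency has been approached from two sides. For censored data, Robins and Rotnitzky (1992, 1995) characterized influence functions and treated mean models with finitely many visits. Their estimators are efficient when working models are correct. Cortese and Scheike (2022) and Baer et al. (2023) applied this theory to the mean number of recurrences. The work closest to ours is Cortese and Scheike (2026), who use the event history to recover information lost to censoring in (1.1). For single-index models with a scalar response, Newey and Stoker (1993) computed the bound. Efficient estimators were given by Klein and Spady (1993), Ma and Zhu (2014) and, for a survival time, Zhao et al. (2017). These rely on kernel smoothing and on several derivatives of the nuisance functions.

In our setting, the efficient score depends on the conditional covariance operator of the process. It also depends on the expected future events given the whole past, which is a regression with a random number of arguments. Smoothness assumptions on such objects bring back the curse of dimensionality. Without them, an information bound need not be attainable (Ritov and Bickel, 1990; Robins and Ritov, 1997).

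We show that here the bound is attainable. In both models we compute the information $I$ and give one estimator such that
$$\sqrt n(\hat\theta-\theta_0)\Longrightarrow\mathcal N(0,I^{-1})$$
at every law satisfying our assumptions. To our knowledge, no estimator with this property was available in either model. It uses no working model, kernel or inverse censoring weight. It needs just one derivative of the link, the one that appears in $I$.

Several tools are borrowed. Combining a growing number of moment conditions goes back to Chamberlain (1987) and Newey (1993). Eliminating an unknown function by comparing neighbours is the idea behind differencing (Yatchew, 1997). We also use Le Cam's discretized one-step method and the median-of-means device.

Section 2 describes the models and the estimator. The asymptotic theory is in Section 3, and Section 4 evaluates the bound in closed form in an example. Section 5 concludes. The technical assumptions and lemmas are collected in Section 6.

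## 2. Model assumptions and methodology

### 2.1 Regression models for the cumulative mean function

Let $D\in(0,\infty]$ be the time of the terminal event and $Z\in\mathbb R^d$ the covariates. The counting process $N^*$ jumps only in $(0,D]$. Put $X=(Z,D,N^*)$. Given a censoring time $C\in(0,\infty]$, we observe $n$ independent copies of $O=(Z,T,\delta,N)$, where
$$T=D\wedge C,\qquad \delta=\mathbf 1(D\le C),\qquad N=N^*(\cdot\wedge C).$$
Write $G(t)=P(C\le t)$, $\bar G=1-G$ and $\Lambda=-\log\bar G$.

**Assumption 1.** $C$ is independent of $X$, $G$ is continuous on $[0,\infty)$, and $T<\infty$.

The two conditions in Assumption 2 of BGL combine to give this independence over the observation period. A fixed end of study can be absorbed in $D$.

**Model P: proportional means.** Equation (1.1) holds. Put $p=d$, $r_\theta(z)=\exp(\theta'z)$ and $u_\theta(z)=0$.

**Model S: single index.** Split $Z=(Z^{(1)},Z^{(2)})$, with $Z^{(1)}$ real. Put $p=d-1$, $r_\theta(z)=1$ and $u_\theta(z)=z^{(1)}+\theta'z^{(2)}$. The model is $\mu(t|z)=\mu_0(t,u_{\theta_0}(z))$, with $\mu_0$ unknown.

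In both cases $\theta_0$ lies in a known compact set $\Theta\subset\mathbb R^p$. We write $r=r_{\theta_0}$ and $U=u_{\theta_0}(Z)$.

**Assumption 2.** For a constant $K$, we have $|Z|\le K$ and
$$\mu(dt|z)=r(z)\,\rho(t,u_{\theta_0}(z))\,\kappa(dt).$$
Here $\kappa$ is an unknown measure on $(0,\infty)$ that is finite on bounded sets. The unknown function $\rho$ takes values in $[1/K,K]$ and is $K$-Lipschitz in its second argument.

No regularity in $t$ is required, and $K$ need not be known.

### 2.2 Estimation procedure

#### 2.2.1 Heuristics for the estimating functions

Let $\nu(dt)=\bar G(t)\kappa(dt)$. By Assumption 1,
$$E[dN(t)|Z]=r(Z)\rho(t,U)\,\nu(dt).$$
The observed process therefore obeys the same regression model as $N^*$, and it need not be rescaled.

Let $\mathbb A=L^2(\nu\otimes P_Z)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection $a\mapsto E[a(t,Z)|U]$, and define
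$$La=\int a(t,Z)\Big\{\frac{dN(t)}{r(Z)}-\rho(t,U)\,\nu(dt)\Big\}.$$
When $\Pi a=0$, this variable remains centred even if $\rho$ and $\nu$ are wrong. Its sensitivity to $\theta$ is $\langle a,\zeta\rangle$, where
$$\zeta=Z\rho\quad\text{(Model P)},\qquad \zeta=Z^{(2)}\partial_u\rho(t,U)\quad\text{(Model S)}.$$
The derivative exists almost everywhere as soon as $U$ has a density.

A second family expresses that a subject censored at $t$ resembles the others at risk. Let $\mathcal H_t=(Z,N^*(\cdot\wedge t))$. Let $\mathbb B$ be the space of functions $b(t,\mathcal H_t)$ with finite squared norm $E\int_0^Db^2dG$, and define
$$Mb=(1-\delta)\,b(T,\mathcal H_T)-\int_0^Tb(t,\mathcal H_t)\,d\Lambda(t).$$
We write $b^\circ=b-E[b(t,\mathcal H_t)|T\ge t]$. This is the projection of $b$ orthogonally to the functions of $t$ alone.

The unknown functions can be removed from both families by centring. For $La$ we centre among subjects with nearly the same index, and for $Mb$ among subjects at risk. The choice of $a$ and $b$ then affects the variance but not the validity of the procedure, so it can be learned arbitrarily slowly.

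#### 2.2.2 The two families of statistics

Let $a_j(t,z)=\mathbf 1(t\le t_j)f_j(z)$, with $f_j(z)=\mathbf 1(z\le z_j)$. The pairs $(t_j,z_j)$ enumerate the vectors whose entries are rational or $+\infty$. Likewise, let the $b_j$ enumerate the indicators of the sets
$$\{t\le s_0,\ Z\le z,\ N^*(s_1\wedge t)\le n_1,\dots,N^*(s_l\wedge t)\le n_l\}.$$
Each family of sets is a generating $\pi$-system that contains the whole space. The linear spans are thus dense in $\mathbb A$ and $\mathbb B$. We use the first $k=k_n$ members of each family, where $k\to\infty$ and $\log k=o(\log n)$.

Given $\theta$, place subject $i$ in the cell $\lfloor n^{2/3}u_\theta(Z_i)\rfloor$. In Model P there is only one cell. Put $f_{ij}=f_j(Z_i)$ and $y_{ij}=N_i(t_j)/r_\theta(Z_i)$, and let $\bar f_{ij},\bar y_{ij}$ be their averages over the cell of $i$.

Put $b_{ij}(t)=b_j(t,\mathcal H_{i,t})$, and let $\bar b_j(t)$ be its average over the subjects with $T_i\ge t$. Let $\hat\Lambda$ be the Nelson–Aalen estimator of $\Lambda$. Define $\hat\psi_i(\theta)\in\mathbb R^{2k}$ by
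$$
\begin{aligned}
\hat\psi_{ij}&=(f_{ij}-\bar f_{ij})(y_{ij}-\bar y_{ij}),\\
\hat\psi_{i,k+j}&=(1-\delta_i)(b_{ij}-\bar b_j)(T_i)-\int_{(0,T_i]}(b_{ij}-\bar b_j)\,d\hat\Lambda,\qquad j\le k,
\end{aligned}
$$
and set $\hat\Psi(\theta)=n^{-1}\sum_i\hat\psi_i(\theta)$.

#### 2.2.3 Adaptive combination of the statistics

Let $\hat J(\theta)$ be the $2k\times p$ matrix with columns $n^{1/4}\{\hat\Psi(\theta)-\hat\Psi(\theta+n^{-1/4}e_l)\}$, where the $e_l$ are the coordinate vectors. Define the symmetric matrix $\hat\Omega(\theta)$ by
$$\gamma'\hat\Omega\gamma=\frac1n\sum_i(\gamma'\hat\psi_i)^2+\frac1n\sum_i\int\Big\{\sum_{j\le k}\gamma_j\bar f_{ij}\mathbf 1(t\le t_j)\Big\}^2dN_i(t)+\frac{|\gamma|^2}{k}.$$
The second term penalizes weights that depend on the index alone. Centring almost annihilates such weights, and without the penalty they could amplify small errors in $\hat J$. Put
$$\hat\Gamma=\hat\Omega^{-1}\hat J,\qquad \hat I=\hat J'\hat\Gamma+k^{-1}\mathrm{Id}.$$
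Our estimator is
$$\hat\theta=\tilde\theta+\big(\hat I^{-1}\hat\Gamma'\hat\Psi\big)(\tilde\theta).\tag{2.1}$$

#### 2.2.4 The starting point

Divide the sample into $4p+1$ groups of equal size, ignoring any remainder. Within each group, and with the same cell width, compute $\{\sum_{j\le k}2^{-j}\hat\Psi_j(\theta)^2\}^{1/2}$. The starting point $\tilde\theta$ minimizes the median of these numbers over $\Theta\cap n^{-1/2}\mathbb Z^p$.

## 3. Asymptotic results

Three further assumptions are stated in Section 6.1. Assumption 3 bounds moments of $N$. Assumption 4 excludes nearly deterministic processes. It holds, for example, for frailty models and for processes whose history-dependent intensities are bounded above and below on a finite horizon. Assumption 5 ensures identification.

Let $\mathcal P(K)$ be the set of laws, each with its parameter $\theta_0$, that satisfy Assumptions 1–3. We write $\mathbb P_n$ for the sample mean and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The symbol $\lesssim$ denotes an inequality up to a constant. On $\mathcal P(K)$, the measure $\nu$ is finite, $L$ is bounded, and $E\int a^2dN$ is comparable to $\|a\|^2$.

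### 3.1 The main lemma

Let $\Pi_\theta$ be the projection of $\mathbb A$ obtained by conditioning on the cell of $Z$. It depends on $n$. Put
$$q_\theta(t,z)=\frac{r(z)}{r_\theta(z)}\rho(t,u_{\theta_0}(z))-\rho(t,u_\theta(z)),$$
so that $|q_\theta|\lesssim|\theta-\theta_0|$. For $j\le k$, define
$$\phi_j=L(1-\Pi_\theta)a_j,\quad \phi_{k+j}=Mb_j^\circ,\quad m_j(\theta)=\langle a_j,(1-\Pi_\theta)q_\theta\rangle,\quad m_{k+j}(\theta)=0.$$
Let $J$ have columns $n^{1/4}\{m(\theta)-m(\theta+n^{-1/4}e_l)\}$. Writing $a_\gamma=\sum_{j\le k}\gamma_ja_j$, define
$$\gamma'\Omega\gamma=\|\gamma'\phi\|_2^2+E\int(\Pi_\theta a_\gamma)^2dN+|\gamma|^2/k,\qquad\Gamma=\Omega^{-1}J.$$
These matrices are deterministic.

**Lemma 1.** *The following bounds hold uniformly over $\mathcal P(K)$.*

1. *For $\theta$ within distance one of $\Theta$, and $j\le2k$,*
$$\|\hat\Psi_j(\theta)-\mathbb P_n\phi_j-m_j(\theta)\|_2\lesssim n^{-1/6}\big(n^{-1/2}+|\theta-\theta_0|\big).$$
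2. *For deterministic $\theta=\theta_0+O(n^{-1/2})$,*
$$\hat\Gamma'\hat\Psi=\mathbb P_n\Gamma'\phi+\Gamma'm(\theta)+o_P(n^{-3/5}),\qquad \hat I=J'\Gamma+k^{-1}\mathrm{Id}+o_P(n^{-1/10}).$$

The proof is given in Section 6.2. The remainders are polynomially small without any smoothness of the design, because $\Pi_\theta$ is never replaced by $\Pi$.

### 3.2 The information bound

Call $a$ *elementary* if it is bounded and vanishes after some $t_0$ with $\bar G(t_0)>0$. For such $a$, put $F_t=\int_{(t,\infty)}(a\bar G/r)\,dN^*$ and
$$Q(a)=E\,\mathrm{Var}(F_0|Z)+\int E\big[\mathbf 1(D>t)\,\mathrm{Var}(F_t|\mathcal H_t,D>t)\big]\frac{dG(t)}{\bar G(t)^2}.$$
Let $\mathcal T=\{La+Mb:\ a\in\mathbb A,\ \Pi a=0,\ b\in\mathbb B\}$. A sequence $P_n$ has *score* $s$ at $P$ if the corresponding laws of $O$ satisfy
$$\int\big\{\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12s\,dP^{1/2}\big\}^2\to0.$$

**Theorem 2.** *Suppose that Assumptions 1–5 hold.*

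1. *There is a unique $S\in\mathcal T^p$ such that*
$$E[S(La+Mb)]=\langle a,\zeta\rangle\quad\text{whenever }\Pi a=0,\ b\in\mathbb B.\tag{3.1}$$
*The matrix $I=E[SS']$ is invertible, and*
$$v'Iv=\sup\big\{2\langle a,v'\zeta\rangle-Q(a):\ a\text{ elementary},\ \Pi a=0\big\}.\tag{3.2}$$
2. *For each $v\in\mathbb R^p$ and all large $n$, the model contains a law $P_{n,v}$ with parameter $\theta_0+v/\sqrt n$, and this sequence has score $v'S$. These laws have the same $G$ and $P_Z$ as $P$. They satisfy Assumptions 1–4 with a common constant.*
3. *For every estimator $\check\theta$ and every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets,*
$$\sup_{V\subset\mathbb R^p\text{ finite}}\ \liminf_n\ \max_{v\in V}E_{n,v}\,\ell\big(\sqrt n(\check\theta-\theta_0)-v\big)\ \ge\ E\,\ell\big(\mathcal N(0,I^{-1})\big).$$
*The limit law of every regular estimator is the convolution of $\mathcal N(0,I^{-1})$ with another law.*

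*Proof.* (1) By Lemma 9, $\mathcal T$ is closed and $La+Mb\mapsto\langle a,\zeta\rangle$ is well defined and continuous on it. The Riesz theorem gives $S$. If $v'S=0$, then $(1-\Pi)v'\zeta=0$, so $v=0$ by Assumption 5.

Next, $v'Iv=\sup_{\psi\in\mathcal T}\{2E[\psi\,v'S]-\|\psi\|_2^2\}$. Elementary functions are dense in $\ker\Pi$, and Lemma 8 gives $\min_b\|La+Mb\|_2^2=Q(a)$. This proves (3.2).

(2) The perturbed law must satisfy a continuum of constraints exactly. We first tilt $P$ and then repair its mean by mixing.

Let $s=v'S$. By (3.1), $s$ is orthogonal to $M\mathbb B$. By Lemma 8, this space is the kernel of $\psi\mapsto E[\psi|X]$. Hence $s$ lies in the closure of the range of the adjoint map $h\mapsto E[h(X)|O]$. Since also $E[s|Z]=0$, there are bounded functions $h_j(X)$ with
$$E[h_j|Z]=0,\qquad s_j:=E[h_j|O]\to s\ \text{ in }L^2.$$
Write $E[h_j\,dN^*(t)|Z]=r(Z)\chi_j(t,Z)\kappa(dt)$. The function $\chi_j$ is bounded, and $\chi_j=L^*s_j\to L^*s$ in $\mathbb A$.

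By (3.1), $L^*s=v'\zeta+g$, where $g$ is a function of $(t,U)$. Choose $g_j\to g$ in $\mathbb A$, each a finite sum of products of a bounded function of $t$ and a smooth, compactly supported function of $u$. Then
$$\eta_j:=\|v'\zeta+g_j-\chi_j\|\to0.$$

Fix $j$. For $\epsilon>0$ and $\theta=\theta_0+\epsilon v$, define $f$ by
$$r(Z)\big\{\rho(t,U)(1+f/2)+\epsilon\chi_j\big\}=r_\theta(Z)\,(\rho+\epsilon g_j)(t,u_\theta(Z)).\tag{3.3}$$
Then $\sup|f|=O(\epsilon)$. By Lemma 10, $\rho f/(2\epsilon)\to v'\zeta+g_j-\chi_j$ in $\mathbb A$ as $\epsilon\to0$. For small $\epsilon$, take the law $P^f$ of Assumption 4 and give $X$ the law
$$P_{\epsilon,j}=\tfrac12(1+2\epsilon h_j)P+\tfrac12P^f.$$
Both components have the same law of $Z$. The conditional mean measure of the mixture is therefore the left side of (3.3) times $\kappa$. So $P_{\epsilon,j}$ belongs to the model, with parameter $\theta$.

We now pass to the laws of $O$. Replacing $P^f$ by $P$ in the mixture gives $(1+\epsilon s_j)P$. Since $|\sqrt{x+y}-\sqrt{x+y'}|\le|\sqrt y-\sqrt{y'}|$, this replacement moves the law by at most $H(P^f,P)\lesssim\|f\|$ in Hellinger distance. Hence
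$$\limsup_{\epsilon\to0}\frac1\epsilon\Big[\int\big\{dP_{\epsilon,j}^{1/2}-(1+\tfrac\epsilon2s)\,dP^{1/2}\big\}^2\Big]^{1/2}\lesssim\eta_j+\|s_j-s\|_2.$$
Take $\epsilon=n^{-1/2}$ and let $j\to\infty$ slowly enough. The resulting sequence has score $s$, and Assumptions 1–3 hold with a common constant. Since $P_{\epsilon,j}\ge P/4$, Proposition 7(c) gives Assumption 4.

(3) By (2), the experiments $(P_{n,v}^{\otimes n}:v\in\mathbb R^p)$ are locally asymptotically normal with information $I$. The assertions are the local asymptotic minimax and convolution theorems for such experiments (van der Vaart and Wellner, 1996, Theorems 3.11.5 and 3.11.2). ∎

Knowledge of $G$ or $P_Z$ would not lower the bound. Neither would the assumption of further derivatives of the link, since the perturbations $g_j$ are smooth in $u$.

### 3.3 Asymptotic efficiency of $\hat\theta$

**Theorem 3.** *In Model P or Model S, under Assumptions 1–5, the estimator (2.1) satisfies*
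$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^nI^{-1}S(O_i)+o_P(n^{-1/2}),\qquad \hat I(\tilde\theta)\to I\ \text{ in probability}.$$
*In particular, $\sqrt n(\hat\theta-\theta_0)\Longrightarrow\mathcal N(0,I^{-1})$.*

*Proof.* By Lemma 11, $\tilde\theta-\theta_0=O_P(n^{-1/2})$. A ball of radius $O(n^{-1/2})$ contains a bounded number of grid points. It therefore suffices to show, for every deterministic sequence $\theta=\theta_0+O(n^{-1/2})$, that
$$(\hat\Gamma'\hat\Psi)(\theta)=\mathbb P_nS-I(\theta-\theta_0)+o_P(n^{-1/2}),\qquad\hat I(\theta)=I+o_P(1).\tag{3.4}$$

*Step 1: derivatives are approximately covariances with $S$.* Put $\theta^l=\theta+n^{-1/4}e_l$. Then $\gamma'Je_l=\langle a_\gamma,\xi_l\rangle$, where
$$\xi_l=n^{1/4}\big\{(1-\Pi_\theta)q_\theta-(1-\Pi_{\theta^l})q_{\theta^l}\big\}.$$
Since $S$ is orthogonal to $M\mathbb B$, we also have $E[S_l\,\gamma'\phi]=\langle a_\gamma,(1-\Pi_\theta)L^*S_l\rangle$.

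By Lemma 10 and (3.1), the three elements $\xi_l$, $(1-\Pi_\theta)\zeta_l$ and $(1-\Pi_\theta)L^*S_l$ all converge in $\mathbb A$ to $(1-\Pi)\zeta_l$. Thus, uniformly in $\gamma$,
$$
\begin{aligned}
J'\gamma&=E[S\,\gamma'\phi]+o(\|a_\gamma\|),\\
\gamma'm(\theta)&=-(\theta-\theta_0)'E[S\,\gamma'\phi]+o(n^{-1/2}\|a_\gamma\|).
\end{aligned}\tag{3.5}
$$

*Step 2: the optimal weights stay bounded.* The column $\gamma_n=\Gamma e_l$ maximizes $\Phi_n(\gamma)=2\gamma'Je_l-\gamma'\Omega\gamma$. By Lemma 9 and the penalty in $\Omega$,
$$\|a_\gamma\|^2=\|(1-\Pi_\theta)a_\gamma\|^2+\|\Pi_\theta a_\gamma\|^2\lesssim\gamma'\Omega\gamma.$$
At $\gamma_n$, the right side equals $\langle a_{\gamma_n},\xi_l\rangle$. So $\|a_{\gamma_n}\|$ is bounded, and (3.5) gives
$$\Phi_n(\gamma_n)\le\|S_l\|_2^2-\|\gamma_n'\phi-S_l\|_2^2+o(1).\tag{3.6}$$

*Step 3: the optimal weights recover $S$.* Write $S_l=La^*+Mb^*$, with $\Pi a^*=0$. Let $b$ depend on $t$ only. For elementary $a\in\ker\Pi$ we have $EF_t=0$, so $La$ is orthogonal to $Mb$ by (6.1). By density this also holds for $a^*$. Since $S_l$ is orthogonal to $Mb$, so is $Mb^*$. Hence $b^*=(b^*)^\circ$.

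Now fix finite linear combinations $a$ of the $a_j$ and $b$ of the $b_j$. Let $\gamma$ list their coefficients. By (3.5) and Lemma 10,
$$\Phi_n(\gamma)\to\|S_l\|_2^2-\|L(1-\Pi)a+Mb^\circ-S_l\|_2^2-E\int(\Pi a)^2dN.$$
Letting $(a,b)$ approach $(a^*,b^*)$ gives $\liminf\Phi_n(\gamma_n)\ge\|S_l\|_2^2$. With (3.6), this shows that $\Gamma'\phi\to S$ in $L^2$.

Both variables are centred, so $\mathbb P_n\Gamma'\phi=\mathbb P_nS+o_P(n^{-1/2})$. By (3.5), $J'\Gamma\to I$ and $\Gamma'm(\theta)=-I(\theta-\theta_0)+o(n^{-1/2})$. Lemma 1(2) now gives (3.4). ∎

The theorem has content even for a binary response $Y$. Take $D=1$, $C=\infty$ and $N^*(t)=Y\mathbf 1(t\ge1)$. Suppose that $\rho(u)=P(Y=1|U=u)$ is Lipschitz and bounded away from zero and one. Proposition 7(b) applies, and (3.2) becomes
$$I=E\Big[\frac{\rho'(U)^2}{\rho(U)(1-\rho(U))}\mathrm{Var}(Z^{(2)}|U)\Big].$$
The variance of Klein and Spady (1993) is thus attained with a Lipschitz link and no smoothness of the covariate density.

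### 3.4 Uniform validity of the confidence regions

Theorem 3 concerns each law separately. The level of the corresponding test is nevertheless controlled uniformly, even without Assumptions 4 and 5. Put
$$\mathcal W_n(\theta)=n\big(\hat\Psi'\hat\Gamma\hat I^{-1}\hat\Gamma'\hat\Psi\big)(\theta).$$

**Theorem 4.** *For every $K$ and every $x>0$,*
$$\liminf_n\ \inf_{\mathcal P(K)}P\big(\mathcal W_n(\theta_0)\le x\big)\ge P(\chi^2_p\le x).$$

*Proof.* Take any sequence in $\mathcal P(K)$, and put $I_n=\Gamma'\Omega\Gamma+k^{-1}\mathrm{Id}$. The matrices $I_n^{-1}$, $\hat I^{-1}$ and $\Gamma$ have norms bounded by a power of $k$. Since $m(\theta_0)=0$, Lemma 1 gives
$$\mathcal W_n(\theta_0)=|\sqrt n\,\mathbb P_n\xi|^2+o_P(1),\qquad \xi=I_n^{-1/2}\Gamma'\phi.$$
The vector $\xi$ is centred, its covariance is at most $\mathrm{Id}$, and $E|\xi|^4=n^{o(1)}$. Every subsequence has a further subsequence along which the covariance converges. Along it, Lyapunov's theorem gives a centred Gaussian limit with covariance at most $\mathrm{Id}$. The squared norm of this limit is stochastically smaller than $\chi_p^2$. ∎

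**Corollary 5.** *Let $P$ satisfy Assumptions 1–5. Let $P_n\in\mathcal P(K')$ have a score $s$ at $P$, and parameters $\theta_n$ with $\sqrt n(\theta_n-\theta_0)\to v$. Then $\sqrt n(\hat\theta-\theta_n)\Longrightarrow\mathcal N(0,I^{-1})$ under $P_n$. In other words, $\hat\theta$ is regular.*

*Proof.* By (3.4) and Le Cam's third lemma, $\mathcal W_n(\theta_n)$ converges under $P_n$ to a chi-square law with noncentrality $|I^{-1/2}(E[Ss]-Iv)|^2$. Theorem 4 forces this number to be zero, so $E[Ss]=Iv$. Apply the third lemma again, now to the representation in Theorem 3. ∎

### 3.5 Comparison with the adaptive choice of $w$

Consider Model S, and put $\dot\mu(t,z)=\int_{(0,t]}(1-\Pi)\zeta\,d\kappa$. The Kaplan–Meier term in the representation of BGL (their Section 3.3) vanishes, because $E[\dot\mu(t,Z)|U]=0$. Their influence function is therefore $La_w$, where
$$a_w(s,z)=\frac{\Sigma_w^{-1}}{\bar G(s)}\int_{[s,\infty)}\dot\mu(t,z)\,dw(t),\qquad\Sigma_w=E\int\dot\mu\dot\mu'\,dw.$$

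Let $S_0$ be the projection of $S$ on the closed space $\{La:\Pi a=0\}$, and put $I_0=E[S_0S_0']$. Then
$$v'I_0v=\sup_{\Pi a=0}\big\{2\langle a,v'\zeta\rangle-\|La\|_2^2\big\}.\tag{3.7}$$
Whenever $a_w\in\mathbb A^p$, we have $E[La_w\,S_0']=\langle a_w,\zeta'\rangle=\mathrm{Id}$. The covariance of $La_w$ is then at least $I_0^{-1}$. The same bound holds for $L^2$ limits of these influence functions, and for signed or covariate-dependent weights in this space.

**Proposition 6.** *Suppose that Assumptions 1–5 hold and that $G$ is strictly increasing on $\{G<1\}$. Then $v'I_0v<v'Iv$ for every $v\neq0$.*

*Proof.* Equality would give $v'S=La$ for some $a$. This variable is orthogonal to $M\mathbb B$. Take a bounded $b(t,Z)$ that vanishes after some $t_0$ with $\bar G(t_0)>0$. By (6.1) and continuity in $a$,
$$E\int b(t,Z)\Big\{\int_{(t,\infty)}a\rho\,d\nu\Big\}d\Lambda(t)=0.$$
Almost surely, the inner integral thus vanishes for $G$-almost every $t$. It is right-continuous, so it vanishes for every $t$. Hence $a=0$, which contradicts the invertibility of $I$. ∎

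## 4. An example in closed form

Let events follow a Poisson process with rate $\lambda_Z$ until death. Take $\lambda_Z=\lambda e^U$ in Model S and $\lambda_Z=\lambda e^{\theta_0'Z}$ in Model P. Let $D$ and $C$ be exponential with rates $\alpha\ge0$ and $\beta>0$, independent of each other, of $Z$ and of the Poisson process. Put $\sigma=\alpha+\beta$. The design is any bounded one that satisfies Assumption 5.

For $a\in\mathbb A$, let $B(t)=\int_t^\infty(a/r)\lambda_Ze^{-\sigma s}ds$. Then $La$ is the sum of three orthogonal martingale integrals. The integrand is $a/r$ for recurrences, and $-Be^{\sigma t}$ both for death and for censoring. The best choice of $b$ removes the last integral. Consequently
$$\min_b\|La+Mb\|_2^2=EV_\alpha,\qquad\|La\|_2^2=EV_\sigma,\qquad V_c=\int_0^\infty e^{\sigma t}\Big(\frac{\dot B^2}{\lambda_Z}+cB^2\Big)dt.$$
Hardy's inequality $\int e^{\sigma t}B^2\le4\sigma^{-2}\int e^{\sigma t}\dot B^2$ gives the second condition of Assumption 3. Proposition 7(a) gives Assumption 4.

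Let $\omega_c=\sigma/2+(\sigma^2/4+c\lambda_Z)^{1/2}$. Integration by parts gives
$$\lambda_ZV_c=\omega_cB(0)^2+\int_0^\infty e^{\sigma t}(\dot B+\omega_cB)^2dt.$$
In Model S, $\langle a,\zeta\rangle=E[B(0)(Z^{(2)}-E[Z^{(2)}|U])]$ when $\Pi a=0$. Maximizing (3.2) and (3.7) for each value of $Z$ produces weights that satisfy this constraint. We obtain
$$I=E\Big[\frac{\lambda_Z}{\omega_\alpha}\mathrm{Var}(Z^{(2)}|U)\Big],\qquad I_0=E\Big[\frac{\lambda_Z}{\omega_\sigma}\mathrm{Var}(Z^{(2)}|U)\Big].$$
When $\alpha=0$, the information $I$ grows like $\lambda$, whereas $I_0$ grows like $\sqrt\lambda$. The efficiency of the best weighting measure therefore tends to zero.

In Model P at $\theta_0=0$, the same calculation gives $I=(\lambda/\omega_\alpha)\mathrm{Var}(Z)$. The efficient weight is $(Z-EZ)e^{-(\omega_\alpha-\sigma)t}$. It discounts late events, whose number mostly reflects how long the subject survived.

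The estimating equation of Ghosh and Lin (2002) uses the constant weight $Z-EZ$, for which $B(t)=B(0)e^{-\sigma t}$. Even after the best censoring augmentation is added, its efficiency is
$$\frac{\frac12+\sqrt{\frac14+x}}{1+x},\qquad x=\frac{\alpha\lambda}{\sigma^2}=E[N(\infty)]\,P(\delta=1).$$
This equals $2/3$ when subjects average four observed events and half of them are seen to die. It tends to zero as $x$ grows. Optimizing only the weight, or only the augmentation, can thus lose an unbounded factor.

## 5. Conclusion

In the single-index and proportional means models, the best asymptotic precision can be reached without modelling the dependence of the recurrent event process. Centring within cells and risk sets controls the bias at a polynomial rate, so the optimal weights need only be learned consistently.

The results have limits. Efficiency is established at each law and under its local alternatives, with no uniform rate of approach to the bound. The families $a_j,b_j$ were chosen for generality, and we have not studied finite-sample performance. Censoring is independent of the covariates. The bounds specific to the accelerated failure time and fully parametric models are not derived here.

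## 6. Appendix

### 6.1 Statement and discussion of the technical assumptions

**Assumption 3.** $E[N(\infty)^4]\le K$, and $E(\int a\,dN)^2\le K\,E\int a^2dN$ for every measurable $a(t,Z)\ge0$.

By the Cauchy–Schwarz inequality, the second condition holds if $E[N^*(\infty)\,dN^*(t)|Z]\le K\mu(dt|Z)$. In particular it holds for bounded counts. Taking $a$ free of $t$ shows that it implies $E[N(\infty)^2|Z]\lesssim1$. No negative power of $\bar G$ is involved.

For two laws of $X$, each censored by $G$, let $H^2=\int(dP_1^{1/2}-dP_2^{1/2})^2$ be the squared Hellinger distance between the resulting laws of $O$.

**Assumption 4.** For every measurable $f(t,z)$ with $|f|\le1/K$, there is a law $P^f$ of $X$ with the same $P_Z$ and with conditional mean measure $(1+f)\,d\mu$. It satisfies Assumption 3, and
$$H^2(P^f,P)\le K\,E\int f^2dN.$$

In words, a change in the mean can be made as hard to detect as it is for a Poisson process, up to a constant. The estimator makes no use of $P^f$.

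**Assumption 5.**

1. The parameter $\theta_0$ is interior to $\Theta$.
2. In Model S, $Z^{(1)}$ has a conditional Lebesgue density given $Z^{(2)}$.
3. For $\theta\in\Theta\setminus\{\theta_0\}$, the curve $E[N(\cdot)|Z]/r_\theta(Z)$ is not a function of $u_\theta(Z)$.
4. For $v\neq0$, $(1-\Pi)v'\zeta\neq0$.

The density may be unbounded and discontinuous, and $Z^{(2)}$ may be discrete. Condition 4 is the counterpart of the invertibility of $\Sigma_w$ assumed by BGL. In Model P, conditions 3 and 4 both say that $\mathrm{Var}(Z)$ is invertible.

**Proposition 7.** *Under Assumptions 1 and 3, each of the following conditions implies Assumption 4, possibly with a larger constant. Here $c>0$.*

(a) *Given $Z$, $D$ and some latent variables, $N^*$ is a Poisson process.*

(b) *With $T^*$ the time of the first event, $P(N^*(\infty)=1,T^*\in dt|Z)=\pi_1(t,Z)\mu(dt|Z)$ with $\pi_1\ge c$. Moreover, $\pi_0(t,Z):=P(N^*(\infty)=0,D\ge t|Z)\ge c$ for $\mu(\cdot|Z)$-almost every $t$.*

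(c) *$P=cP_1+(1-c)P_2$, where the components have the same law of $Z$. The law $P_1$ satisfies Assumption 4, and its mean measure satisfies $d\mu_1\ge c\,d\mu$.*

Case (a) contains shared and joint frailty models. Case (b) concerns only histories with at most one event. It holds on a finite horizon if, along these histories, the event and death intensities are bounded and the intensity of the first event is at least a multiple of the mean rate. This allows renewal and self-exciting processes, and death hazards that depend on past events.

*Proof.* (a) Multiply the random intensity measure $\Xi$ by $1+f$. Conditionally on $Z,D,C$ and the latent variables, the squared Hellinger distance is at most $\int_0^C(\sqrt{1+f}-1)^2d\Xi$. Its expectation is at most $E\int f^2dN$, and discarding the latent variables can only reduce it. The new process is stochastically dominated by the sum of two conditionally independent copies of the old one. This gives Assumption 3.

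(b) Put $P^f=(1+h_f)P$, where
$$h_f=\mathbf 1\{N^*(\infty)=1\}\frac f{\pi_1}(T^*,Z)-\mathbf 1\{N^*(\infty)=0\}\int_{(0,D]}\frac f{\pi_0}\,d\mu.$$
Then $E[h_f|Z]=0$ and $E[h_f\,dN^*|Z]=f\,d\mu$. Since $\mu(\infty|Z)\le1/c$, we have $|h_f|\lesssim\sup|f|$ and $E[h_f^2|Z]\lesssim\int f^2d\mu$. For small $f$, $P^f$ is thus a law with bounded density, and it satisfies Assumption 3.

Suppose that $f$ vanishes on $[0,s]$. Then $h_f$ vanishes outside $\{N^*(s)=0,D>s\}$. On this event the history up to $s$ reduces to $Z$, so $h_f$ has conditional mean zero given that history. For general $f$, conditioning on $C$ now gives $E[h_f|O]=E[h_{f\mathbf 1_{[0,C]}}|O]$. Therefore
$$H^2(P^f,P)\le\|E[h_f|O]\|_2^2\lesssim E\int_0^Cf^2d\mu=E\int f^2dN.$$

(c) Replace $P_1$ by $P_1^{f_1}$, where $f_1=c^{-1}f\,d\mu/d\mu_1$. Adding the common component $(1-c)P_2$ does not increase the Hellinger distance. The moments of that component are bounded by those of $P$. ∎

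### 6.2 Proof of Lemma 1

*The statistics of the recurrences.* Fix $j\le k$ and write $\Delta=|\theta-\theta_0|$. Define
$$x_i=(f_j-\Pi_\theta f_j)(Z_i),\qquad \mu_j(u)=\int_{(0,t_j]}\rho(t,u)\,d\nu,\qquad \varepsilon_i=\frac{N_i(t_j)}{r(Z_i)}-\mu_j(U_i).$$
Also put $c_i=(r/r_\theta)(Z_i)$ and $g_i=\int_{(0,t_j]}q_\theta(t,Z_i)\,d\nu$. Then
$$y_{ij}=c_i\varepsilon_i+\mu_j(u_\theta(Z_i))+g_i,\qquad |c_i-1|+|g_i|\lesssim\Delta,$$
while $\phi_j(O_i)=x_i\varepsilon_i$ and $m_j(\theta)=E[x_ig_i]$.

Given the covariates, the $\varepsilon_i$ are independent and centred, with bounded variances. Given the cell labels, the same is true of the $x_i$. There are $O(n^{2/3})$ cells. With bars denoting cell averages, it follows that
$$E\,\frac1n\sum_i\bar x_i^2+E\,\frac1n\sum_i(\overline{c\varepsilon})_i^2\lesssim n^{-1/3}.$$
We have $\hat\Psi_j=n^{-1}\sum_i(x_i-\bar x_i)y_{ij}$, and we treat the three parts of $y_{ij}$ in turn.

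- The first part differs from $\mathbb P_n\phi_j$ by a conditionally centred average, whose $L^2$ norm is $\lesssim n^{-1/2}(n^{-1/6}+\Delta)$.
- The second is $O(n^{-2/3})$, because $\mu_j$ is Lipschitz and the $x_i-\bar x_i$ sum to zero in each cell.
- The third differs from $m_j(\theta)$ by $\lesssim\Delta(n^{-1/2}+n^{-1/6})$ in $L^2$.

This proves part 1 for $j\le k$. Since $y_{ij}-\bar y_{ij}=c_i\varepsilon_i-(\overline{c\varepsilon})_i+O(n^{-2/3}+\Delta)$, we also obtain
$$E\,\frac1n\sum_i\{\hat\psi_{ij}-\phi_j(O_i)\}^2\lesssim n^{-1/3}+\Delta^2.$$

*The statistics of the censoring times.* Use the filtration that reveals all the $X_i$ at time zero and the $C_i$ as they occur. Let $R_i(t)=\mathbf 1(T_i\ge t)$ and $R=\sum_iR_i$. The processes
$$M_i(t)=(1-\delta_i)\mathbf 1(T_i\le t)-\int_0^tR_i\,d\Lambda$$
are orthogonal martingales with predictable variations $\int R_i\,d\Lambda$. With $e(t)=E[b_{ij}(t)|T_i\ge t]$,
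$$\hat\psi_{i,k+j}-\phi_{k+j}(O_i)=-\int(\bar b_j-e)\,dM_i-\int(b_{ij}-\bar b_j)\frac{R_i}R\sum_ldM_l=:-A_i-A_i'.$$
Note that $\sum_iA_i'=0$. Conditioning on the risk set gives $E[R(\bar b_j-e)^2]\le P(R\ge1)$ at each $t$. By the martingale isometry, each of $E(\sum_iA_i)^2$, $E\sum_iA_i^2$ and $E\sum_iA_i'^2$ is at most
$$\int P(R(t)\ge1)\,d\Lambda(t)\le\int\min(1,ne^{-\Lambda})\,d\Lambda\le1+\log n.$$
Both bounds obtained above therefore hold for these coordinates too, whatever the tail of $G$.

*The matrices.* Let $\Delta=O(n^{-1/2})$. The $\phi_j$ have bounded fourth moments, by Assumption 3 and because $\Lambda(C)$ is stochastically dominated by a standard exponential variable. The preceding bounds and the Cauchy–Schwarz inequality show that each entry of $\hat\Omega-\Omega$ is $O(n^{-1/6})$ in $L^1$. Part 1, applied at $\theta$ and at $\theta+n^{-1/4}e_l$, gives the same bound for $\hat J-J$.

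The entries of $J$ are bounded, and those of $\hat\Psi(\theta)$ are $O(n^{-1/2})$ in $L^2$. Both $\hat\Omega^{-1}$ and $\Omega^{-1}$ have norm at most $k$. Finally,
$$\hat\Gamma-\Gamma=\hat\Omega^{-1}\{\hat J-J-(\hat\Omega-\Omega)\Gamma\}.$$
The remainders in part 2 are thus $O_P(n^{-2/3})$ and $O_P(n^{-1/6})$, multiplied by a fixed power of $k$. Since $k=n^{o(1)}$, the lemma follows. ∎

### 6.3 Technical lemmas

The first lemma is classical (Ritov and Wellner, 1988; Robins and Rotnitzky, 1992). We include the proof to show that it needs no tail condition.

**Lemma 8.** *The map $M$ is an isometry from $\mathbb B$ onto $\{\psi(O)\in L^2:E[\psi|X]=0\}$. For elementary $a$, we have $\min_b\|La+Mb\|_2^2=Q(a)$ and*
$$E[La\,Mb]=-E\int b(t,\mathcal H_t)F_t\,d\Lambda(t).\tag{6.1}$$

*Proof.* Given $X$, we have $Mb=\int_0^Db\,dM^C$, where $M^C(t)=\mathbf 1(C\le t)-\Lambda(t\wedge C)$. This gives the isometry and $E[Mb|X]=0$.

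Conversely, suppose that $E[\psi|X]=0$. For fixed $X$, write $\psi=\varphi(C)$. For $t<D$, $\varphi(t)$ is a function of $(t,\mathcal H_t)$, and $\varphi$ is constant on $[D,\infty]$. Put
$$e(t)=E[\varphi(C)|X,C>t]=-\bar G(t)^{-1}\int_0^t\varphi\,dG,\qquad b=\varphi-e.$$
Before $D$, the function $b$ depends only on $(t,\mathcal H_t)$. Also $e(0)=0$ and $de=-b\,d\Lambda$, so $Mb=\psi$. Stopping this integral at $t_0$ gives $E[\psi|X,C\wedge t_0]$, whose norm is at most $\|\psi\|_2$. Hence $b\in\mathbb B$.

For the last assertions, use $\mathbf 1(C\ge s)/\bar G(s)=1-\int_{(0,s)}dM^C/\bar G$. It gives
$$La+Mb=F_0-E[F_0|Z]+\int_0^D\{b-F_t/\bar G(t)\}\,dM^C(t).$$
The squared norm of this variable is $E\,\mathrm{Var}(F_0|Z)+E\int_0^D(b-F_t/\bar G)^2dG$. Minimizing over $b$ gives $Q(a)$, and the cross term gives (6.1). ∎

**Lemma 9.** *Under Assumptions 1–4, $\|a\|\lesssim\|La+Mb\|_2$ for all $a\in\mathbb A$ and $b\in\mathbb B$. In particular, $\mathcal T$ is closed.*

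*Proof.* By continuity we may take $a$ and $b$ bounded. Let $\psi=La+Mb$, and let $E_\epsilon$ denote expectation under $P^f$ with $f=\epsilon a/\rho$. Then $E\psi=0$ and $E_\epsilon\psi=\epsilon\|a\|^2$. By the Cauchy–Schwarz inequality,
$$\epsilon\|a\|^2\le H(P^f,P)\,(2E\psi^2+2E_\epsilon\psi^2)^{1/2}\lesssim\epsilon\|a\|\,(E\psi^2+E_\epsilon\psi^2)^{1/2}.$$
As $\epsilon\to0$, the laws of $O$ converge in total variation while $E_\epsilon\psi^4$ stays bounded. So $E_\epsilon\psi^2\to E\psi^2$, and the inequality follows.

If $La_n+Mb_n$ is a Cauchy sequence, then so is $a_n$. Since $L$ is bounded and $M$ is an isometry, so is $b_n$. Hence $\mathcal T$ is closed. ∎

**Lemma 10.** *Under Assumptions 1–3 and 5,*
$$\|q_\theta+(\theta-\theta_0)'\zeta\|=o(|\theta-\theta_0|).$$
*Moreover, if $\theta_n\to\theta$, then $\Pi_{\theta_n}a\to E[a|u_\theta(Z)]$ in $\mathbb A$ for every $a\in\mathbb A$.*

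*Proof.* Both claims are immediate in Model P. In Model S, $U$ has a density, so $\rho(t,\cdot)$ is differentiable at $U$ almost surely. Dominated convergence gives the first claim.

For the second, it is enough to treat a set of functions of $Z$ with dense span. Put $V=u_\theta(Z)$ and $V_n=u_{\theta_n}(Z)$. If $g$ is uniformly continuous, then $g(V)$ is uniformly close to a function of the cell. Hence $\Pi_{\theta_n}g(V)\to g(V)$.

It remains to consider a bounded $f=f(V,Z^{(2)})$ with $E[f|V]=0$. Translations are continuous in $L^1$, so the law of $(V_n,Z^{(2)})$ converges to that of $(V,Z^{(2)})$ in total variation. Approximating $f$ by continuous functions then gives $E|f(V_n,Z^{(2)})-f(V,Z^{(2)})|\to0$. Write $\Pi_{\theta_n}f=g_n(V_n)$, with $g_n$ uniformly bounded. Then
$$
\begin{aligned}
E[g_n(V_n)^2]&=E[f(V,Z^{(2)})g_n(V_n)]\\
&=E[f(V_n,Z^{(2)})g_n(V_n)]+o(1)\\
&=E[f(V,Z^{(2)})g_n(V)]+o(1)=o(1).
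\end{aligned}
$$
This proves the second claim. ∎

**Lemma 11.** *Under Assumptions 1–3 and 5, $\tilde\theta-\theta_0=O_P(n^{-1/2})$.*

*Proof.* Write $|y|_*^2=\sum_{j\le k}2^{-j}y_j^2$. We first show that, for some $c>0$ and all large $n$,
$$|m(\theta)|_*\ge c|\theta-\theta_0|\quad\text{on }\Theta.\tag{6.2}$$
Otherwise there is a subsequence $\theta_n\to\theta$ along which $m_j(\theta_n)/|\theta_n-\theta_0|\to0$ for every $j$.

If $\theta\neq\theta_0$, Lemma 10 and the density of the span of the $a_j$ give $q_\theta=E[q_\theta|u_\theta(Z)]$. This contradicts Assumption 5(3). If $\theta=\theta_0$, we may suppose that $(\theta_n-\theta_0)/|\theta_n-\theta_0|\to v$. Lemma 10 then gives $(1-\Pi)v'\zeta=0$, which contradicts Assumption 5(4). This proves (6.2).

Lemma 1(1) applies within each group, with a different constant. Consider a grid point with $x=\sqrt n|\theta-\theta_0|\ge1$. By (6.2) and Chebyshev's inequality, the criterion of a given group is below $c|\theta-\theta_0|/2$ with probability
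$$\lesssim x^{-2}+n^{-1/3}\lesssim x^{-2/3},$$
where we used $x\lesssim\sqrt n$. For the median to be below this level, at least $2p+1$ independent groups must be below it. That event has probability $\lesssim x^{-(4p+2)/3}$.

Since $(4p+2)/3>p$, the sum of these probabilities over the grid points with $x>A$ tends to zero as $A\to\infty$, uniformly in $n$. At the grid point nearest to $\theta_0$, the median is $O_P(n^{-1/2})$. The minimizer therefore lies within $O_P(n^{-1/2})$ of $\theta_0$. ∎
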